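# Clique partitioning with one constraint per edge: an ILP formulation of asymptotically minimum size in the edge variables

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Clique Partitioning Problem (CPP) asks for a partition of an edge-weighted complete graph with maximum total weight inside the clusters. Its standard Integer Linear Programming (ILP) formulation has one 0-1 variable per edge and $3\binom n3$ transitivity constraints. Koshimura et al. (2022) and Sukegawa (2026) showed that many of these can be deleted without changing the optimal solutions, but $\Theta(n^3)$ remain in the worst case. We combine constraints instead of deleting them, and obtain a formulation with the same variables, the same feasible solutions and only $\binom n2$ constraints. An explicit version has coefficients of $O(\log^2 n)$ bits. A random version has integer coefficients of magnitude $O(n^3)$ and, with probability at least $1/2$, is correct for all weights simultaneously. The number of constraints is asymptotically optimal, including the leading constant: every system in the edge variables whose 0-1 solutions are the clique partitionings has at least $(1-o(1))\binom n2$ inequalities. If only $m$ edges have non-negative weight, $2m$ constraints with $O(n)$-bit coefficients preserve the optimal solutions. The results concern the number of constraints, not solver time.

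**Keywords** Clique partitioning problem · Integer linear programming · Transitivity constraints · Surrogate constraints · Lower bounds

## 1 Introduction

In the Clique Partitioning Problem (CPP), every pair of $n$ objects has a weight of either sign, and we want to group the objects so that the pairs placed together have maximum total weight [6]. Its applications include the following.

**Correlation clustering** [1] **and community detection** [2]: a weight measures the similarity of two objects, or their contribution to modularity.

**Group technology** [14] **and coalition structure generation** [15]: a weight measures the benefit of putting a part with a machine, or an agent with another agent.

The Integer Linear Programming (ILP) formulation of Grötschel and Wakabayashi [6] has $3\binom n3$ transitivity constraints, and a sequence of papers has reduced this number. Extending work of Dinh and Thai [4], Miyauchi and Sukegawa [12] deleted constraints according to the signs of the weights. Miyauchi et al. [13] deleted more at the cost of post-processing. The main theorem of Koshimura, Watanabe, Sakurai and Yokoo [10], which is our starting point, gives a smaller formulation with the same optimal solutions. For independent random signs, it saves up to half of the constraints of [12]. Most recently, Sukegawa [16] proved a deletion rule that also uses the magnitudes of the weights. All these formulations have $\Theta(n^3)$ constraints in the worst case, and no deletion rule can avoid this (Example 1).

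In this paper we lower the order to $n^2$ without adding variables, and determine the best constant.

- We split the transitivity constraints into $\binom n2$ groups and replace each group by one weighted sum. With explicit multipliers of $O(\log^2 n)$ bits, the 0-1 solutions do not change (Theorem 1). Random multipliers from $\{1,\dots,64n^2\}$ achieve the same with probability at least $1/2$ (Theorem 2).
- With $O(n)$-bit coefficients, two constraints per non-negative edge preserve the optimal solutions (Theorem 3).
- Every description of the clique partitionings by linear inequalities in the 0-1 edge variables has at least $(1-o(1))\binom n2$ inequalities, even with arbitrary real coefficients (Theorem 4).

In the random sign model of [10], with a fixed positive probability of a non-negative edge, this saves a factor $\Theta(n)$ over both [10] and [16].

Weighted sums of constraints are the surrogate constraints of Glover [5]. Exact aggregation of 0-1 inequalities was studied by Chvátal and Hammer [3]. The least number of inequalities describing a set of 0-1 vectors was introduced by Jeroslow [8], and our lower bound starts from a hiding set in the sense of Kaibel and Weltge [9]. Bounds on coefficients and on non-zeros for general formulations are studied in [7].

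## 2 Model

An instance is a complete graph $G=(V,E,w)$ with $V=\{1,\dots,n\}$, $n\ge3$ and $w:E\to\mathbb R$. We write $ij$ for the pair $\{i,j\}$ and identify $x\in\{0,1\}^E$ with the graph formed by the pairs with $x_{ij}=1$. It is a *clique partitioning* if all its components are complete. These components are its *clusters*. The CPP is to maximize $\sum_{e}w_ex_e$ over the clique partitionings.

A triple of vertices is *open* in $x$ if it spans exactly two edges of $x$. Thus $x$ is a clique partitioning if and only if it has no open triple.

An *edge formulation* maximizes $\sum_e w_ex_e$ over $x\in\{0,1\}^E$ subject to linear inequalities, which we call its constraints. As in [10], the condition $x\in\{0,1\}^E$ is not counted, and $|\mathrm X(G)|$ is the number of constraints of a formulation $\mathrm X(G)$. Let $m_{\ge0}$ and $m_{>0}$ be the numbers of edges of non-negative and of positive weight.

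## 3 Existing concise ILP formulations

For distinct $i,j,k$, put
$$\tau(i;j,k)=x_{ij}+x_{ik}-x_{jk}-1 .$$
The *transitivity constraint* $\tau(i;j,k)\le0$ has *legs* $ij$ and $ik$. The formulation $\mathrm P(G)$ of [6] contains all of these constraints. The known reductions are as follows.

- $\mathrm{RP}(G)$ [12] keeps the constraints with a non-negative leg.
- $\mathrm{CP}(G)$ [10] keeps $\tau(i;j,k)\le0$, where $j<k$, if $w_{ik}\ge0$. Its adaptive version $\mathrm{ACP}(G)$ uses the numbers of non-negative edges at $j$ and $k$ to decide which leg to test.
- $\mathrm{FRP}(G)$ [16] keeps $\tau(i;j,k)\le0$ if $w_{ij}+w_{ik}\ge0$.

Each of these four has the same set of optimal solutions as $\mathrm P(G)$; see [12, Theorem 1], [10, Theorems 1 and 5] and [16, Theorem 1].

The formulation $\mathrm{RP}^*(G)$ [13] keeps the constraints with a positive leg. For any optimal solution $x$ of it, the components formed by the positive-weight edges of $x$ are an optimal partition [13]. This post-processing is denoted by pp. Analogous formulations $\mathrm{CP}^*(G)$ and $\mathrm{ACP}^*(G)$ are given in [10].

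Deletion alone cannot go below cubic order, even if only the optimal value has to be preserved.

**Example 1** Split $V$ into $V_1$ and $V_2$ with $|V_1|=\lfloor n/3\rfloor$. Give weight $1$ to the edges between the parts and $-n^2$ to the others. The optimal value is $|V_1|$. For $i\in V_1$ and distinct $j,k\in V_2$, take the edges $ij$ and $ik$ and a matching of $V_1\setminus\{i\}$ into $V_2\setminus\{j,k\}$. This vector has value $|V_1|+1$ and violates only $\tau(i;j,k)\le0$. So all $|V_1|\binom{|V_2|}2=(2/27+o(1))n^3$ such constraints must be kept.

## 4 New concise ILP formulations

### 4.1 Overview of the main idea

For each triple $a<b<c$, we assign its three constraints to its three edges cyclically:
$$\tau(a;b,c)\ \text{ to }\ ab,\qquad \tau(b;a,c)\ \text{ to }\ bc,\qquad \tau(c;a,b)\ \text{ to }\ ac .$$
All three receive the same multiplier $\lambda_{abc}\ge0$, which is indexed by the unordered triple. We then add up the constraints assigned to each edge.

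To write out the result, let $i<j$. Put $\eta_{ijk}=-1$ if $i<k<j$, and $\eta_{ijk}=1$ otherwise. Define
$$D_{ij}(x)=\sum_{k\ne i,j}\eta_{ijk}\lambda_{ijk}(x_{ik}-x_{jk}),\qquad \Lambda_{ij}=\sum_{k\ne i,j}\lambda_{ijk}.$$
The $\binom n2$ sums are
$$D_{ij}(x)\le\Lambda_{ij}(1-x_{ij})\qquad(1\le i<j\le n).\tag{1}$$
Every clique partitioning satisfies (1). The purpose of the cyclic assignment is that, on the edges of $x$, these inequalities force each other to be equations.

**Lemma 1** *A vector $x\in\{0,1\}^E$ satisfies (1) if and only if $D_e(x)=0$ for every edge $e$ of $x$.*

**Proof** The constraint of $e$ is automatic if $x_e=0$, and reads $D_e(x)\le0$ if $x_e=1$. In $\sum_e x_eD_e(x)$, the coefficient of $\lambda_{abc}$ for $a<b<c$ is
$$x_{ab}(x_{ac}-x_{bc})+x_{bc}(x_{ab}-x_{ac})-x_{ac}(x_{ab}-x_{bc})=0 .$$
So the numbers $D_e(x)$ with $x_e=1$ have sum zero. They are all non-positive exactly when they are all zero. ∎

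For an edge $e$ of $x$, the number $D_e(x)$ is a signed sum of the multipliers of the open triples containing $e$. We must choose the multipliers so that these sums cannot all cancel.

**Example 2** Let $n=4$ and let $x$ be the cycle with edges $12,23,34,14$. Then (1) becomes $\lambda_{124}\le\lambda_{123}\le\lambda_{234}\le\lambda_{134}\le\lambda_{124}$. The cycle is excluded unless the four multipliers are equal.

A single sum with short multipliers cannot certify that two vertices have the same neighborhood, since there are exponentially many neighborhoods. Both constructions below therefore use the equations of many edges together.

### 4.2 SP(G)

Build a binary tree of intervals. The root is $V$ and has depth $0$. Each interval with at least two elements is split into two intervals whose sizes differ by at most one. Internal nodes have depth less than $h=\lceil\log_2n\rceil$.

Consider a triple $T$ and the smallest node containing it. One child of this node contains two vertices $u,v$ of $T$, the *inner pair*. The remaining vertex $t$ is the *outer vertex*. Let $K(T)$ be the smallest node containing $u$ and $v$, and let $d$ be its depth. Note that $t\notin K(T)$. The *type* $c(T)$ is $2d$ if $t$ lies to the left of $K(T)$, and $2d+1$ if it lies to the right.

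Choose a prime $q$ with $3n<q<6n$, and put $R=nq$. Define three symmetric functions with values in $\{1,\dots,q-1\}$:
$$\varphi_0(u,v)=1,\qquad \varphi_1(u,v)=(u+v)^{-1}\bmod q,\qquad \varphi_2(u,v)=(u+v+n)^{-1}\bmod q .$$
For a triple $T$ with inner pair $uv$, let
$$\lambda_T=\sum_{r=0}^2\varphi_r(u,v)\,R^{\,3c(T)+r}.\tag{2}$$
The *surrogate formulation* $\mathrm{SP}(G)$ is the edge formulation with constraints (1) and multipliers (2).

**Lemma 2** *Let $x$ be feasible for $\mathrm{SP}(G)$. Let $K$ be a node with children $K_0,K_1$, in either order. If $u\in K_0$, $t\notin K$ and $x_{ut}=1$, then*
$$\sum_{k\in K_1}\varphi_r(u,k)(x_{uk}-x_{tk})=0\qquad(r=0,1,2).$$

**Proof** By Lemma 1, $D_{ut}(x)=0$. Substitute (2) and collect the terms by their power of $R$. The coefficient of each power is an integer of absolute value at most $(n-2)(q-1)<R$. The lowest non-zero coefficient would be divisible by $R$, so all the coefficients vanish.

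The triples $\{u,t,k\}$ with $k\in K_1$ have inner pair $uk$, node $K$ and a common type $c$. We check that no other triple $T=\{u,t,k\}$ has type $c$.

- If the inner pair is $ut$, then $K(T)$ strictly contains $K$ and has smaller depth.
- If the inner pair is $tk$ and $K(T)$ has the depth of $K$, then $K(T)$ and $K$ are disjoint intervals. So $u$ is to the left of $K(T)$ exactly when $t$ is to the right of $K$, and the types differ.
- If the inner pair is $uk$ and $K(T)$ has the depth of $K$, then $K(T)=K$, so $k\in K_1$.

The interval $K_1$ contains neither $u$ nor $t$, so the sign $\eta$ in $D_{ut}$ is the same for all $k\in K_1$. Hence the displayed sum is, up to sign, the coefficient of $R^{3c+r}$. ∎

The next proof uses a standard tool of coding theory. Over any field, a square Cauchy matrix $\big(1/(a_i+b_j)\big)$ is non-singular if the $a_i$ are distinct, the $b_j$ are distinct, and all $a_i+b_j\neq0$.

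**Lemma 3** *Every feasible solution $x$ of $\mathrm{SP}(G)$ is a clique partitioning.*

**Proof** Suppose not. Choose an open triple $T$ for which $K=K(T)$ is as deep as possible. Let $t$ be its outer vertex, and let $K_0,K_1$ be the children of $K$. Any triple $T'$ inside $K$, $K_0\cup\{t\}$ or $K_1\cup\{t\}$ has $K(T')$ deeper than $K$. So $x$ induces a clique partitioning on each of these three sets, but not on $K\cup\{t\}$.

Let $N_0$ and $N_1$ be the sets of neighbors of $t$ in $K_0$ and $K_1$. Name the children so that $|N_0|\ge|N_1|$. Since $T$ is open, $N_0\ne\emptyset$. The set $N_0\cup\{t\}$ is a cluster on $K_0\cup\{t\}$, so $N_0$ is a cluster on $K_0$. The cluster on $K$ containing it is therefore $N_0\cup C$ for some $C\subseteq K_1$.

Let $y\in\{0,\pm1\}^{K_1}$ be the indicator vector of $C$ minus that of $N_1$. Lemma 2 gives
$$\sum_{k\in K_1}\varphi_r(u,k)\,y_k=0\qquad(u\in N_0,\ r=0,1,2).$$
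The case $r=0$ shows that $|C|=|N_1|$. So $y$ has at most $2|N_0|$ non-zero entries. The cases $r=1,2$ show that
$$\sum_{k\in K_1}(a+k)^{-1}y_k\equiv0\pmod q$$
for the $2|N_0|$ distinct residues $a\in N_0\cup(N_0+n)$. Any set of at most $2|N_0|$ columns of this Cauchy system is linearly independent. Hence $y=0$, that is, $C=N_1$.

The neighbors of $t$ in $K$ thus form exactly one cluster on $K$. Then $x$ induces a clique partitioning on $K\cup\{t\}$, a contradiction. ∎

We can now state the main theorem.

**Theorem 1** *$\mathrm{SP}(G)$ and $\mathrm P(G)$ have the same feasible solutions, and hence the same optimal solutions. $\mathrm{SP}(G)$ has $\binom n2$ constraints. Their coefficients are integers of $O(\log^2n)$ bits, depend only on $n$, and can be computed in time polynomial in $n$.*

**Proof** The constraints (1) are non-negative combinations of transitivity constraints, which gives one inclusion. Lemma 3 gives the other. Every exponent in (2) is less than $6h$, so $\lambda_T<R^{6h}<(6n^2)^{6h}$. Every coefficient or constant in (1) is, up to sign, a sum of at most $n-2$ multipliers. The prime $q$ and the numbers (2) are clearly computable in polynomial time. ∎

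**Corollary 1** *The clique partitionings are also described by an explicit system of $O(n^2\log n)$ inequalities with integer coefficients of magnitude less than $6n^2$.*

**Proof** Write one system (1) for each of the $6h$ base-$R$ digits of (2), using that digit as the multiplier. By Lemma 1, all the coefficients considered in the proof of Lemma 2 again vanish. The rest of the argument is unchanged. ∎

### 4.3 RSP(G)

Polynomially bounded coefficients are possible with only $\binom n2$ constraints. Let $\mathrm{RSP}(G)$ have constraints (1), with multipliers drawn independently and uniformly from $\{1,\dots,W\}$.

Let $H$ be a connected, non-complete graph whose vertex set is a subset of $V$. Call an edge of $H$ *active* if it lies in an open triple, and let $b(H)$ be the number of active edges.

**Lemma 4** *$H$ satisfies (1) with probability at most $W^{-2b(H)/3}$, and with probability $0$ if $b(H)<3$.*

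**Proof** Let $\Gamma$ be the simple graph whose nodes are the active edges of $H$, two being adjacent if they form an open triple. This is the Gallai graph of $H$ [11] without its isolated nodes. The edges of $\Gamma$ correspond to distinct triples, so they carry independent multipliers. By Lemma 1, (1) requires a signed sum of the incident multipliers to vanish at every node of $\Gamma$.

This is impossible at a node of degree one. We may therefore assume that every component of $\Gamma$ has at least three nodes. Then $b(H)\ge3$, and a maximal spanning forest of $\Gamma$ has at least $2b(H)/3$ edges. Condition on all multipliers outside the forest. Removing leaves one at a time shows that the equations allow at most one value for each multiplier in the forest. ∎

**Lemma 5** *At most $2n(8n)^b$ graphs $H$ have $b(H)=b$.*

**Proof** Divide the vertices of $H$ into classes with equal closed neighborhoods. Each class is a clique, and two classes are joined either completely or not at all. The active edges are exactly the edges between different classes. Suppose that $H$ has $s$ vertices, $g\ge2$ classes and $r$ joined pairs of classes.

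Encode $H$ by a red spanning path in each class and one blue edge for each joined pair of classes. This colored graph is connected, determines $H$, and has $s-g+r$ edges.

Take a spanning tree on the classes. The edges of $H$ belonging to its $g-1$ joined pairs connect all $s$ vertices, so there are at least $s-1$ of them. Each of the other $r-g+1$ joined pairs gives a further active edge. Hence $s-g+r\le b$.

A connected graph with $c$ edges on a subset of $V$ can be recovered from a rooted plane tree with $c$ edges and vertex labels in $V$: take a spanning tree, and represent each remaining edge by a new leaf. There are at most $4^c$ rooted plane trees, $n^{c+1}$ labelings and $2^c$ edge colorings. Summing $n(8n)^c$ over $c\le b$ proves the lemma. ∎

**Theorem 2** *Let $W\ge64n^2$. With probability at least $1-2048\,n^4/W^2\ge1/2$, the feasible solutions of $\mathrm{RSP}(G)$ are exactly the clique partitionings. This event does not depend on $w$. In particular, for every $n$ there are $\binom n2$ inequalities with integer coefficients of magnitude at most $64n^3$ whose 0-1 solutions are the clique partitionings.*

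**Proof** Suppose that a feasible $x$ has a non-complete component $H$. For an edge $e$ of $H$ we have $D_e(H)=D_e(x)$, so $H$ satisfies (1) by Lemma 1. Since $8nW^{-2/3}\le1/2$, Lemmas 4 and 5 bound the probability that such an $H$ exists by
$$\sum_{b\ge3}2n\,(8nW^{-2/3})^b\le4n\,(8nW^{-2/3})^3=\frac{2048\,n^4}{W^2}.$$
For the last statement, take $W=64n^2$ and note that $\Lambda_{ij}\le nW$. ∎

### 4.4 ASP(G)/ASP\*(G)

When most weights are negative, aggregation can be combined with the rules of Section 3. This step uses only the classical device of weighting by powers of two.

**Lemma 6** *Let $\mathcal C$ be a set of transitivity constraints, each with a leg in $L\subseteq E$. There is a system of at most $\min\{|\mathcal C|,2|L|\}$ inequalities, with $O(n)$-bit coefficients, whose 0-1 solutions satisfy $\mathcal C$. Each inequality is a non-negative combination of transitivity constraints with a leg in $L$.*

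**Proof** Assign each member of $\mathcal C$ to one of its legs in $L$. If $ij$ receives at most two constraints, keep them. Otherwise replace them by
$$\sum_{k\ne i,j}2^k\tau(i;j,k)\le0,\qquad\sum_{k\ne i,j}2^k\tau(j;i,k)\le0 .$$
If $x_{ij}=0$, every transitivity constraint with leg $ij$ holds. If $x_{ij}=1$, the two inequalities give $\sum_k2^kx_{ik}=\sum_k2^kx_{jk}$. Then $x_{ik}=x_{jk}$ for all $k\ne i,j$, and again every such constraint holds. ∎

Apply Lemma 6 to each of $\mathrm{CP}(G)$, $\mathrm{ACP}(G)$ and $\mathrm{FRP}(G)$, with $L$ the set of non-negative edges. The *adaptive* formulation $\mathrm{ASP}(G)$ is the one with the fewest constraints among the three results and $\mathrm{SP}(G)$. Let $\mathrm{ASP}^*(G)$ be the result of applying Lemma 6 to $\mathrm{RP}^*(G)$, with $L$ the set of positive edges.

**Theorem 3** *$\mathrm{ASP}(G)$ has the same optimal solutions as $\mathrm P(G)$, and*
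$$|\mathrm{ASP}(G)|\le\min\Big\{\tbinom n2,\ 2m_{\ge0},\ |\mathrm{CP}(G)|,\ |\mathrm{ACP}(G)|,\ |\mathrm{FRP}(G)|\Big\}.$$
*Moreover, $|\mathrm{ASP}^*(G)|\le2m_{>0}$, and pp turns every optimal solution of $\mathrm{ASP}^*(G)$ into an optimal solution of $\mathrm P(G)$. The constraints of both formulations have $O(n)$-bit coefficients.*

**Proof** The feasible set of $\mathrm{ASP}(G)$ contains that of $\mathrm P(G)$. It is contained in the feasible set of a formulation with the same optimal solutions as $\mathrm P(G)$. So its optimal solutions are also the same. By Lemma 6, $\mathrm{ASP}^*(G)$ and $\mathrm{RP}^*(G)$ have equal feasible sets, so the result of [13] applies. The size bounds follow from Theorem 1 and Lemma 6. ∎

## 5 Lower bounds

Call an inequality $\alpha(x)=\sum_e\alpha_ex_e\le\beta$ with real coefficients *valid* if every clique partitioning satisfies it. It *cuts off* $z$ if $\alpha(z)>\beta$. Throughout Lemmas 7–9, one valid inequality is fixed.

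### 5.1 A quadratic bound

Let $M$ be a matching and $I$ its set of unmatched vertices. For $i\in I$ and $e=jk\in M$, define
$$z(M,i,e)=(M\setminus\{e\})\cup\{ij,ik\}.$$
This is not a clique partitioning. For such a vector we write
$$T=\{i,j,k\},\qquad B=M\setminus\{e\},\qquad\sigma=\min\{\alpha_{ij},\ \alpha_{ik},\ -\alpha_{jk}\},$$
and call $i$ its *center*.

**Lemma 7** *If $z(M,i,e)$ is cut off, then $\alpha(B')-\alpha(B)<\sigma$ for every clique partitioning $B'$ of $V\setminus T$. In particular, $\sigma>0$ and $-\alpha_f<\sigma$ for all $f\in B$.*

**Proof** Adding to $B'$ the edge $ik$, the edge $ij$, or the whole triangle on $T$ gives a clique partitioning. Taking the best of the three, we get
$$\alpha(B')+\alpha_{ij}+\alpha_{ik}-\sigma\le\beta<\alpha(B)+\alpha_{ij}+\alpha_{ik}.$$
The last two assertions are the cases $B'=B$ and $B'=B\setminus\{f\}$. ∎

**Lemma 8** *For a fixed $M$, at most one of the vectors $z(M,i,e)$ is cut off.*

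**Proof** By Lemma 7, $e=jk$ must be the unique minimizer of $\alpha$ on $M$. For $i\ne i'$, the sum $z(M,i,e)+z(M,i',e)$ equals the sum of the matchings $B\cup\{ij,i'k\}$ and $B\cup\{ik,i'j\}$. So the two vectors cannot both be cut off. ∎

This already shows that quadratic order is necessary for sign-based formulations when the signs are random.

**Proposition 1** *Fix $0<a<1$, and make each edge independently positive with probability $a$ and negative otherwise. With probability $1-o(1)$, every system of valid inequalities that gives the correct optimal value for all weights with these signs has at least $(a^2/8-o(1))n^2$ members.*

**Proof** Let $M$ be a maximal matching of negative edges among the first $\lfloor n/2\rfloor$ vertices, chosen from the signs inside this set. Its unmatched vertices in this set form a positive clique, which has size $O(\log n)$ with probability $1-o(1)$. So $|M|=(1/4-o(1))n$.

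Consider the pairs $(i,jk)$ with $i>\lfloor n/2\rfloor$ and $jk\in M$. Each has $ij$ and $ik$ both positive with probability $a^2$, independently. So with probability $1-o(1)$, at least $(a^2/8-o(1))n^2$ pairs have this property.

For such a pair, set $w_{ij}=w_{ik}=1$ and $w_{jk}=-1$, and give all other weights magnitude $n^{-3}$. Then $z(M,i,jk)$ has value above $3/2$, while every clique partitioning has value below $3/2$. So the system must cut off each of these vectors, and Lemma 8 applies. ∎

### 5.2 The leading constant

Fix $0<\varepsilon<1$ and put $\ell=\lfloor(1-\varepsilon)n/2\rfloor$. Choose uniformly a matching $M$ with $\ell$ edges, so that $|I|\ge\varepsilon n$. Then choose $i\in I$ and $e\in M$ uniformly and independently. All asymptotic estimates below are for fixed $\varepsilon$, and are uniform in $(\alpha,\beta)$.

**Lemma 9** *The vector $z=z(M,i,e)$ is cut off with probability at most $(1+o(1))/(n\ell)$.*

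**Proof** We show that, apart from rare matchings, the triple $T$ of a cut-off vector contains one fixed vertex $p$ and obeys a rule that leaves only one choice.

*Step 1: objects depending only on $\alpha$.* Break all ties in a fixed way.

- The $\lceil n^{5/4}\rceil$ pairs with largest $|\alpha|$ are *heavy*. Let $\theta$ be the least $|\alpha|$ among them. All other pairs have $|\alpha|\le\theta$.
- A *hub* is a vertex in at least $n^{7/8}$ heavy pairs. There are $O(n^{3/8})$ hubs.
- Among the pairs with at least one non-hub end, let $A$ consist of the ten with largest $\alpha$. Write each as $uv$ with $v$ a non-hub.
- Let $U$ consist of the hubs and the ends of the pairs in $A$.
- Let $p$ be a vertex lying in the largest number of pairs of $A$.
- Let $Q$ consist of the $\lceil\log n\rceil$ vertices $u\ne p$ with largest $\alpha_{pu}$.
- Let $F$ be the set of pairs $f$ such that $\alpha_f<0$ or $f$ meets $Q$.

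*Step 2: regular matchings.* The *mate* of a vertex is its partner in $M$, if it has one. Call $M$ *regular* if the following hold.

1. There are nine disjoint *spare* pairs. Each is an edge of $M$ with $\alpha\le-\theta$, or a pair inside $I$ with $\alpha\ge\theta$.
2. No edge of $M$ has both ends in $U$.
3. For each $uv\in A$, no mate of $u$ or of $v$ forms a heavy pair with $v$.
4. $Q\cap I\ne\emptyset$.
5. For each $u\in Q$ with a mate $u'$, at least two vertices $v\in I$ are such that $\alpha_{uv}\ge\alpha_{uu'}$ and $u'v$ is not heavy.

We claim that $M$ is regular with probability $1-o(1)$. A given pair lies in $M$ with probability $\pi=\ell/\binom n2=\Theta(1/n)$. Two distinct pairs both lie in $M$ with probability at most $(1+o(1))\pi^2$.

For condition 1, suppose first that at least half of the heavy pairs have $\alpha\le-\theta$. The number of them in $M$ has mean $\Omega(n^{1/4})$, and its variance is of smaller order than its squared mean. Chebyshev's inequality gives nine of them with probability $1-o(1)$.

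Otherwise at least $n^{5/4}/2$ pairs have $\alpha\ge\theta$. A maximal matching among them has at least $n^{1/4}/4$ members. Each member lies inside $I$ with probability $\varepsilon^2+o(1)$, and any two do so with probability $\varepsilon^4+o(1)$. Chebyshev's inequality applies again.

Conditions 2, 3 and 4 fail with probabilities $O(|U|^2/n)=O(n^{-1/4})$, $O(n^{-1/8})$ and at most $(1-\varepsilon)^{|Q|}$, respectively.

For condition 5, fix $u\in Q$. It is matched to a hub with probability $O(n^{-5/8})$. Given that $u$ has a mate $u'$, and given $M\setminus\{uu'\}$, the vertex $u'$ is uniform in the set $I\cup\{u'\}$. Order this set by non-increasing $\alpha_{u\,\cdot}$. Except with probability $O(n^{-1/8})$, at least $n^{7/8}+2$ vertices precede $u'$. If $u'$ is not a hub, two of them do not form a heavy pair with $u'$. A union bound over $Q$ proves the claim.

*Step 3: structure of a cut-off vector.* Let $M$ be regular and let $z$ be cut off. We first prove:

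(a) *Let $u,v\notin T$ be distinct with $uv\notin M$. If no mate of $u$ or of $v$ forms a heavy pair with $v$, then $\alpha_{uv}<\sigma$.*

In $B$, move $v$ into the cluster of $u$. This adds $uv$ and changes at most two other pairs, neither of them heavy. So $\alpha$ increases by at least $\alpha_{uv}-2\theta$. The vertices of $T$, together with $u$, $v$ and their mates, number at most seven. Hence two spare pairs avoid them. Delete each of these two if it is in $M$, and add it if it is inside $I$. This gains at least $2\theta$ and leaves a clique partitioning of $V\setminus T$. Lemma 7 gives (a).

(b) *$p\in T$.*

By condition 2, one end of $e$, say $k$, is outside $U$. Then $ik$ has a non-hub end and is not in $A$. So every $f\in A$ has $\alpha_f\ge\alpha_{ik}\ge\sigma$. By conditions 2 and 3 and by (a), every pair of $A$ meets $T$. Since $|A|=10$, some vertex lies in at least four pairs of $A$, and therefore $p$ does. If $p\notin T$, the four other ends would all lie in $T$, which is impossible.

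(c) *The pair $f_0=T\setminus\{p\}$ belongs to $F$.*

If $p=i$, then $f_0=e$ and $\alpha_e\le-\sigma<0$. Otherwise $i\in f_0$, and it suffices to show that $i\in Q$. Suppose not, and take $i'\in Q\cap I$ by condition 4. Then $\alpha_{pi'}\ge\alpha_{pi}$. Replacing $pi$ by $pi'$ in $z$ gives a matching of value at least $\alpha(z)>\beta$, contradicting validity.

(d) *$|\alpha_f|<|\alpha_{f_0}|$ for every $f\in B\cap F$.*

Every pair in $T$ has $|\alpha|\ge\sigma$, so it suffices to show that $|\alpha_f|<\sigma$. If $\alpha_f<0$, this is part of Lemma 7. Otherwise $f=uu'$ with $u\in Q$. Condition 5 provides $v\in I\setminus\{i\}$ to which (a) applies, and $0\le\alpha_f\le\alpha_{uv}<\sigma$.

*Step 4: counting.* The vector $z$ is uniform among the vertex-disjoint unions of a three-vertex path and a matching with $\ell-1$ edges. Thus $p\in T$ with probability $3/n$. Condition on this event and on the matching $N=B\cup\{T\setminus\{p\}\}$. There remain $3\ell$ equally likely vectors, given by a choice of $f_0\in N$ and of a center in $f_0\cup\{p\}$.

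At most one of them is cut off and has a regular $M$. Indeed, by (c) and (d), $f_0$ must be the unique maximizer of $|\alpha|$ on $N\cap F$. Since $\sigma>0$, the center must be opposite the only pair of $T$ with negative $\alpha$. Therefore
$$\Pr[z\text{ is cut off and }M\text{ is regular}]\le\frac3n\cdot\frac1{3\ell}=\frac1{n\ell}.$$
By Lemma 8,
$$\Pr[z\text{ is cut off and }M\text{ is not regular}]\le\frac{\Pr[M\text{ is not regular}]}{|I|\,\ell}=o\Big(\frac1{n\ell}\Big).$$
Adding the two bounds proves the lemma. ∎

**Theorem 4** *The minimum number of linear inequalities in the edge variables whose 0-1 solutions are exactly the clique partitionings of $n$ vertices is $(1-o(1))\binom n2$. This holds both for arbitrary real coefficients and for integer coefficients of magnitude at most $64n^3$.*

**Proof** Theorem 2 gives the upper bound. In any such system, all inequalities are valid and every $z(M,i,e)$ is cut off by one of them. By Lemma 9, the system has at least $(1-o(1))n\ell=(1-\varepsilon-o(1))n^2/2$ members. This holds for every fixed $\varepsilon\in(0,1)$. ∎

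The bound carries over to formulations that only have to preserve optima.

**Corollary 2**

(i) *An edge formulation whose constraints do not depend on $w$, and whose optimal value is correct for all $w$, has at least $(1-o(1))\binom n2$ constraints.*

(ii) *For $3\le m\le\binom n2$, there is an $n$-vertex instance with $m_{\ge0}\le m$ on which every edge formulation with the same set of optimal solutions as $\mathrm P(G)$ has at least $(1-o(1))m$ constraints, as $m\to\infty$.*

**Proof** (i) Each $y\in\{0,1\}^E$ is the unique maximizer over $\{0,1\}^E$ for the weights $w_e=2y_e-1$. So the optimal values can agree for all $w$ only if the feasible sets agree.

(ii) Let $s$ be maximal with $\binom s2\le m$. Give weight $0$ to the edges inside $\{1,\dots,s\}$ and $-1$ to all others. The optimal solutions are exactly the clique partitionings of $\{1,\dots,s\}$, extended by zeros. Setting the other variables to zero in the formulation therefore describes these clique partitionings exactly. Apply Theorem 4 with $s$ in place of $n$. ∎

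Thus, for the guarantee in the main theorem of [10], the worst-case count $\binom n2$ is asymptotically best possible, and $2m_{\ge0}$ is within a factor $2+o(1)$ of best possible. Part (ii) relies on instances with many optimal solutions, whereas part (i) and Proposition 1 do not.

$\mathrm{SP}(G)$ has $(2n-3)\binom n2$ non-zero coefficients. This cubic order is unavoidable for an exact description.

**Proposition 2** *Every system as in Theorem 4 has at least $\binom n3$ non-zero coefficients.*

**Proof** Each of the $3\binom n3$ three-vertex paths, with all other vertices isolated, must be cut off. Consider one inequality with $\nu$ non-zero coefficients. By Lemma 7 it cuts off at most one path on each triple, and only if all three pairs of the triple have non-zero coefficients.

It cannot cut off two vertex-disjoint paths, since their sum is a sum of two matchings. So all paths that it cuts off meet one fixed triple. A triple through a given vertex is determined by the opposite pair, so at most $3\nu$ paths are cut off. Summing over the inequalities gives the claim. ∎

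## 6 Comparison of sizes

Following [10], let each edge be non-negative independently with a fixed probability $a>0$. Then
$$\mathbb E|\mathrm{CP}(G)|=a(n-2)\tbinom n2,\qquad \mathbb E|\mathrm{FRP}(G)|\ge a^2(n-2)\tbinom n2 .$$
The second bound holds because $\mathrm{FRP}(G)$ keeps every constraint with two non-negative legs. The saving of $\mathrm{ACP}(G)$ over $\mathrm{CP}(G)$ is of lower order [10, Section 4.4]. Theorem 3 gives $\mathbb E|\mathrm{ASP}(G)|\le\min\{1,2a\}\binom n2$, and hence
$$\frac{\mathbb E|\mathrm{ASP}(G)|}{\mathbb E|\mathrm{CP}(G)|}\le\frac{\min\{2,1/a\}}{n-2},\qquad \frac{\mathbb E|\mathrm{ASP}(G)|}{\mathbb E|\mathrm{FRP}(G)|}\le\frac{\min\{2,1/a\}}{a(n-2)}.$$

Table 1 compares $\binom n2$ with the counts reported in [10] for the largest instance of each of its four benchmark families.

**Table 1** Numbers of constraints

| Instance | $n$ | $\mathrm{ACP}(G)$ | $\mathrm{ACP}^*(G)$, needs pp | $\mathrm{SP}(G)$ |
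|---|---:|---:|---:|---:|
| P1 | 669 | 146,043,257 | 3,230,495 | 223,446 |
| G35 | 140 | 736,143 | 40,149 | 9,730 |
| C6 | 2,549 | 3,912,482,999 | 4,160,816 | 3,247,426 |
| S4 | 120 | 62,349 | 31,600 | 7,140 |

We have not run solver experiments. The linear relaxation of (1) is no stronger than that of $\mathrm P(G)$, and its coefficients are larger. The smaller counts therefore need not give shorter running times.

## 7 Conclusions

One constraint per edge describes the clique partitionings in the original variables, and asymptotically no smaller description exists. This replaces the cubic worst-case counts of [10, 12, 13, 16] by $\binom n2$, with coefficients of $O(\log^2n)$ bits in the explicit construction and $O(\log n)$ bits in the random one.

Three questions remain open. Is the minimum in Theorem 4 exactly $\binom n2$? Can multipliers as small as those of Theorem 2 be constructed deterministically in polynomial time? Can $O(m_{\ge0})$ constraints be achieved with polynomially bounded coefficients for every sign pattern?
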